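\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\logit}{\mathrm{logit}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tw}{\widetilde{\mathbf{w}}}
\newcommand{\tW}{\widetilde{\mathbf{W}}}
\newcommand{\tv}{\widetilde{\mathbf{v}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bmu}{\boldsymbol{\mu}}
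\newcommand{\bxi}{\boldsymbol{\xi}}

\title{Pruning Before Training: A Short Proof by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks that are randomly pruned before training often generalize as well as dense ones. For a two-layer convolutional network with cubic ReLU activation, Yang, Liang, Guo, Wu and Wang proved a generalization bound that improves under mild pruning, and showed that over pruning leads to memorization of noise. This work gives a short, self-contained proof of both theorems. It rests on one estimate that is valid throughout training: at each step, the reciprocal of the largest correlation with an input patch falls in proportion to the loss derivative on that patch. Summing this estimate controls the noise and the training loss together. No reference solution, convexity argument or gradient norm bound is needed. The proof also gives smaller iteration bounds, removes a factor of $K$, the number of classes, from the generalization bound, and sharpens the over-pruning lower bound to $\log K-o(1)$.
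\end{abstract}

\section{Introduction}
Pruning began as a way to compress a trained network \citep{lecun}. The lottery ticket hypothesis of \citet{frankle} drew attention to networks that are sparse from the start, and experiments later showed that even a random mask can work well \citep{liu}. \citet{yang} analyzed random masks on data made of a sparse signal and Gaussian noise. Their main theorem says that if each weight is kept with a probability $p$ that is not too small, then gradient descent reaches training loss $\eps$ and generalization loss $O(K\eps)+\exp(-n^2/p)$, where $K$ is the number of classes and $n$ is the sample size. A companion theorem shows that generalization fails for much smaller $p$.

Their proof follows the two-phase scheme of \citet{cao}. In the first phase, a growth estimate for the signal is matched against inductions for the noise and for the signals of other classes. The second phase constructs a reference solution and tracks the distance to it, using homogeneity, convexity and a gradient norm bound. Both inductions are then carried out again. Over pruning needs its own two phases and its own reference solution. This leads to the following question:
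\begin{quote}
{\em Can a single estimate account for feature learning, noise control and convergence, in both pruning regimes?}
\end{quote}
We show that it can. The model to keep in mind is $\dot a=g(t)a^2$ with $g\ge0$ and $a(0)>0$. Since $\frac{d}{dt}(1/a)=-g$, a solution that stays finite must have $\int g\le 1/a(0)$. In the network, $a$ is a correlation and $g$ is a loss derivative. The whole run therefore has a limited supply of loss derivative, which forces the loss down and is too small to amplify the noise. We obtain the following results.
\begin{itemize}
\item \textbf{Mild pruning.} We prove the main theorem of \citet{yang}, including the claims about the weights in its formal version. The term $O(K\eps)$ becomes $O(\eps)$. For width $m$, the factor $K^2m^4$ in the number of iterations becomes $Km^{1/3}\log K$.
\item \textbf{Over pruning.} The companion theorem follows from the same lemmas in a few lines, with the lower bound $\log K-o(1)$ in place of $\Omega(\log K)$.
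\item On the technical side, signal and noise patches are treated alike, and only one induction over time remains. It shows that distinct patches barely interact. The rest of the dynamics is read off a telescoping sum.
\end{itemize}

\subsection{Related Works}
\textbf{Pruning and Sparse Training.} The closest work is \citet{yang}, whose model and theorems we take up. It has a journal version \citep{yangj}; our comparisons and numbering refer to the arXiv text. \citet{ren} use a signal-noise decomposition for a different problem, in which ReLU networks are pruned during training.

\textbf{Analyses of Feature Learning by Gradient Descent.} We borrow three things from \citet{cao} and \citet{yang}: the signal-noise decomposition, the crude bound on its coefficients (Lemma~\ref{lem:dec} is a compressed version), and the idea of comparing a test point with training points of its class. Everything we use is proved below, apart from textbook concentration inequalities.

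Recursions of the form $x_{t+1}=x_t+\eta C_tx_t^{q-1}$ are the subject of the tensor power method lemma of \citet[Lemma C.19]{allen}, with variants in \citet{jelassi}, \citet{wen} and \citet{zhang}. Such lemmas estimate $\sum_t\eta C_t$ up to the time when $x_t$ reaches a threshold, typically by cutting its range into geometric blocks, and so decide which of two sequences grows first. \citet{allen} also bound sums of loss derivatives by the progress of feature correlations. Our key lemma descends from these ideas, and taking reciprocals is the classical way to solve $\dot a=ga^2$. What we add is that, in this model, the decay of the loss derivative keeps the reciprocal estimate valid with no threshold, so that it can replace both phases. For recent work on ReLU convolutional networks under gradient flow, which again uses two phases and does not treat test error, see \citet{xiang}.

\section{Preliminaries and Problem Formulation}
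This section fixes the notation and recalls the model of \citet{yang}.

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$, and $\odot$ is the entrywise product. The dimension $d$ is always sufficiently large. Constants in $O,\Omega,\Theta$ depend only on the constants in our hypotheses, and never on the time or on any index. The symbol $\widetilde O$ hides powers of $\log d$.

\subsection{Settings}
\begin{definition}[Data distribution]
Let $\bmu_k=\mu\mathbf e_k\in\R^d$ for $k\in[K]$. A sample $(\bx,y)\sim\mathcal D$ has a uniform label $y\in[K]$ and two patches $\bx_1,\bx_2$. In random order, these are the signal $\bmu_y$ and an independent noise vector $\bxi\sim\mathcal N(\mathbf 0,\sigma_n^2\mathbf I_d)$.
\end{definition}

\textbf{Network architecture and random pruning.} Each class $j$ has $m$ neurons $\mathbf w_{j,r}\in\R^d$, initialized with independent $\mathcal N(0,\sigma_0^2)$ entries. The mask $\mathbf M=(\mathbf m_{j,r})$ has independent Bernoulli$(p)$ entries and is drawn once. With $\tw_{j,r}=\mathbf w_{j,r}\odot\mathbf m_{j,r}$, the outputs are
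\[
F_j(\bx)=\sum_{r=1}^m\big[\sigma(\ip{\tw_{j,r},\bx_1})+\sigma(\ip{\tw_{j,r},\bx_2})\big],\qquad \sigma(z)=z_+^3 .
\]
(\citet{yang} denote the exponent by $q$ and fix $q=3$.)

\textbf{Gradient descent algorithm.} Put $\logit_j(\bx)=e^{F_j(\bx)}/\sum_ke^{F_k(\bx)}$ and $\ell(\bx,y)=-\log\logit_y(\bx)$. The training loss $L_S$ is the average of $\ell$ over $n$ independent samples $(\bx_i,y_i)$, whose noise patches are called $\bxi_i$. The generalization loss is $L_{\mathcal D}=\E_{\mathcal D}\,\ell$. The iteration is
\[
\tW^{(t+1)}=\tW^{(t)}-\eta\,\nabla L_S(\tW^{(t)})\odot\mathbf M .
\]

\begin{condition}\label{cond}
The parameters satisfy:
(1) $2\le K=O(\log d)$.
(2) $2K^2\log(4Kd)\le n\le d^{1/10}$.
(3) $\mu=\Theta(\sigma_n\sqrt d\log d)=\Theta(1)$.
(4) $10\log d\le m\le d^{1/10}$.
(5) $d^{-1/10}\le\sigma_0=O(m^{-1/3}n^{-1}\mu^{-1})$.
(6) $1/\poly(d)\le\eta=O(\mu^{-2})$.
(7) $\eps\ge1/\poly(d)$.
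\end{condition}

This contains the regime of \citet{yang}. Their Condition 2.2 leaves several polylogarithmic factors unspecified, and we read it as their proof does. There $m$ and $n$ are polylogarithmic in $d$, with $n\ge2K^2\log(4Kd)$, and $\eta\mu^2$ is at most a small constant (their Appendices D.1 and D.2). The scale $\sigma_0=\widetilde\Theta(m^{-4}n^{-1}\mu^{-1})$ is inverse polylogarithmic and is taken to be $O(m^{-1}n^{-1}\mu^{-1}(\log d)^{-1/2})$ (their Appendix D.4).

\section{Mild Pruning}
\subsection{Main result}
\begin{theorem}[Main Theorem for Mild Pruning]\label{thm:mild}
Assume Condition~\ref{cond} and $p\in[10\frac{\log d}{m},1]$. With probability $1-O(d^{-1})$ over the data, the initialization and the mask, there is a time
\[
T=O\big(K\eta^{-1}\sigma_0^{-1}\mu^{-3}+Km^{1/3}(\log K)\,\mu^{-2}\eta^{-1}\eps^{-1}\big)
\]
at which
\begin{enumerate}
\item $L_S(\tW^{(T)})\le\eps$;
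\item $L_{\mathcal D}(\tW^{(T)})\le2e^3\eps+\exp(-n^2/p)$.
\end{enumerate}
\end{theorem}
This implies Theorem 3.1 of \citet{yang}. We outline the argument next. Appendix~\ref{app:mild} has the complete proof, together with the additional claims of their Theorem D.1.

\subsection{Proof Outline}
\textbf{Initialization.} A masked signal has norm $\mu$ or $0$, and a masked noise patch has norm about $s=\sigma_n\sqrt{pd}$. Write $\nu_\bv\in\{\mu,s\}$ for the scale of a training patch $\bv$. Under mild pruning, the largest initial correlation of $\bv$ with a neuron of its class lies between $\sigma_0\nu_\bv$ and $\sigma_0\nu_\bv\sqrt{\log d}$, up to constants.

\textbf{Feature Growing.} Distinct patches are almost orthogonal. Let $A_\bv^{(t)}$ be the largest correlation above at time $t$, with the negligible effect of the other patches removed. Let $g_\bv^{(t)}$ be $\eta/n$ times the sum of $1-\logit_{y_i}(\bx_i)$ over the samples that contain $\bv$.

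\begin{lemma}[Reciprocal Estimate, Informal]\label{lem:informal}
Throughout training, $1/A_\bv^{(t)}-1/A_\bv^{(t+1)}=\Theta(\nu_\bv^2g_\bv^{(t)})$.
\end{lemma}

For a signal, the sum telescopes to $\sum_tg_{\bmu_k}^{(t)}=O(\sigma_0^{-1}\mu^{-3})$. The sample that contains $\bxi_i$ also contains $\bmu_{y_i}$, so $g_{\bxi_i}\le g_{\bmu_{y_i}}$. Hence $1/A_{\bxi_i}$ loses only a fraction $O((s/\mu)^3\sqrt{\log d})=o(1)$ of its initial value, and the noise is not memorized.

\textbf{Convergence.} Up to a factor $O(\log K)$, the quantity $\eta L_S$ is at most $\sum_kg_{\bmu_k}$. The same telescoping sum therefore bounds the sum of the training losses over time, and one of them must be small.

\textbf{Generalization Analysis.} Samples of one class share their signal, so the test loss is comparable to the training loss unless the fresh noise produces a large output. The correlation of a neuron with fresh noise has variance $O(\sigma_0^2\sigma_n^2pd)$, which gives the term $\exp(-n^2/p)$.

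\section{Over Pruning}
When $p$ is much smaller, the noise takes over the role of the signal.

\begin{theorem}[Main Theorem for Over Pruning]\label{thm:over}
Assume Condition~\ref{cond} and $p=\Theta(\frac1{Km\log d})$. With probability at least $1-Kmp-O(d^{-1})=1-O(1/\log d)$, there is a time
\[
T=O\big(n\eta^{-1}\sigma_0^{-1}\sigma_n^{-3}(pd)^{-3/2}+nm^{1/3}(\log K)\,\sigma_n^{-2}(pd)^{-1}\eta^{-1}\eps^{-1}\big)
\]
at which
\begin{enumerate}
\item $L_S(\tW^{(T)})\le\eps$;
\item $L_{\mathcal D}(\tW^{(T)})\ge\log K-o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 4.1 of \citet{yang} has $m^4$ in place of $m^{1/3}\log K$. Its first term is printed with $\sigma_0^{q-2}$, whereas their growth recursion gives $\sigma_0^{2-q}$. In their regime $\eps$ is polynomially small, so our second term dominates our first, and their bound also follows as printed.
\end{remark}

\begin{proof}[Proof Outline]
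With the stated probability, every neuron loses the signal coordinate of its own class. The convergence argument then applies to the $n$ noise patches in place of the $K$ signals. On a new sample, the correct output sees only fresh noise and is close to zero. The details are in Appendix~\ref{app:over}.
\end{proof}

\section{Discussion and Future Direction}
Both pruning regimes are governed by one telescoping sum, and the mask decides which patches it is applied to. We note a limitation that Theorem~\ref{thm:mild} shares with the original. Under Condition~\ref{cond}, the term $\exp(-n^2/p)$ is $o(\eps)$. Pruning thus improves a lower-order term of an upper bound, which does not by itself show that the pruned network has smaller loss than the dense one. Such a comparison would need matching lower bounds. Our proof also relies on the superlinear growth produced by the cubic activation, and it would be interesting to find an equally short argument for ReLU.

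\begin{thebibliography}{99}
\bibitem[Allen-Zhu and Li(2020)]{allen} Z.~Allen-Zhu and Y.~Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816, 2020.
\bibitem[Cao et~al.(2022)]{cao} Y.~Cao, Z.~Chen, M.~Belkin and Q.~Gu. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022. arXiv:2202.06526.
\bibitem[Frankle and Carbin(2019)]{frankle} J.~Frankle and M.~Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. ICLR, 2019.
\bibitem[Jelassi and Li(2022)]{jelassi} S.~Jelassi and Y.~Li. Towards understanding how momentum improves generalization in deep learning. arXiv:2207.05931, 2022.
\bibitem[LeCun et~al.(1989)]{lecun} Y.~LeCun, J.~Denker and S.~Solla. Optimal brain damage. NeurIPS, 1989.
\bibitem[Liu et~al.(2022)]{liu} S.~Liu, T.~Chen, X.~Chen, L.~Shen, D.~C.~Mocanu, Z.~Wang and M.~Pechenizkiy. The unreasonable effectiveness of random pruning: Return of the most naive baseline for sparse training. arXiv:2202.02643, 2022.
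\bibitem[Ren et~al.(2026)]{ren} S.~Ren, J.~Jiang, M.~Zhang, X.~Deng, M.~Zhang and L.~Nie. Why does pruning during training work? A signal-to-noise analysis of sparse neural network training. \url{https://icml.cc/virtual/2026/70264}, 2026.
\bibitem[Wen and Li(2022)]{wen} Z.~Wen and Y.~Li. The mechanism of prediction head in non-contrastive self-supervised learning. arXiv:2205.06226, 2022.
\bibitem[Xiang and Chakraborty(2026)]{xiang} W.~Xiang and S.~Chakraborty. Alignment and convergence analyses of gradient flow in two-layer convolutional neural networks. arXiv:2612.02304, 2026.
\bibitem[Yang et~al.(2023)]{yang} H.~Yang, Y.~Liang, X.~Guo, L.~Wu and Z.~Wang. Pruning before training may improve generalization, provably. arXiv:2301.00335, 2023.
\bibitem[Yang et~al.(2025)]{yangj} H.~Yang, Y.~Liang, X.~Guo, L.~Wu and Z.~Wang. Random pruning over-parameterized neural networks can improve generalization: A training dynamics analysis. JMLR, 26(84):1--51, 2025.
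\bibitem[Zhang et~al.(2025)]{zhang} C.~Zhang, P.~Gao, D.~Zou and Y.~Cao. Gradient descent robustly learns the intrinsic dimension of data in training convolutional neural networks. arXiv:2504.08628, 2025.
\end{thebibliography}

\appendix

\section{Preliminary for Analysis}
Throughout the appendix we assume Condition~\ref{cond} and $p=\Omega(\frac1{Km\log d})$, which covers both theorems. Put $s=\sigma_n\sqrt{pd}=\Theta(\mu\sqrt p/\log d)$.

A \emph{patch} $\bv$ is one of $\bmu_1,\dots,\bmu_K,\bxi_1,\dots,\bxi_n$. It has a class $y_\bv$, a set $I_\bv$ of samples that contain it, and a scale $\nu_\bv$:
\[
(y_\bv,I_\bv,\nu_\bv)=(k,\{i:y_i=k\},\mu)\ \text{ for }\bv=\bmu_k,\qquad
(y_\bv,I_\bv,\nu_\bv)=(y_i,\{i\},s)\ \text{ for }\bv=\bxi_i .
\]
For a neuron $u=(j,r)$, whose class is $j$, write $\tv_u=\bv\odot\mathbf m_u$ and $z_{u,\bv}^{(t)}=\ip{\tw_u^{(t)},\bv}=\ip{\tw_u^{(t)},\tv_u}$. Gradient descent reads
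\[
\tw_u^{(t+1)}=\tw_u^{(t)}+\sum_\bv c_{j,\bv}^{(t)}\,\sigma'(z_{u,\bv}^{(t)})\,\tv_u,\qquad
c_{j,\bv}^{(t)}=\frac\eta n\sum_{i\in I_\bv}\big(\mathbb I(j=y_i)-\logit_j^{(t)}(\bx_i)\big).
\]
We set $g_\bv^{(t)}=c_{y_\bv,\bv}^{(t)}\ge0$. For $j\ne y_\bv$ we have $-\eta\le c_{j,\bv}^{(t)}\le0$.

\begin{definition}[Signal-noise decomposition, after \citealp{cao}]
Let $\rho_{u,\bv}^{(0)}=0$ and
\begin{equation}\label{eq:rho}
\rho_{u,\bv}^{(t+1)}=\rho_{u,\bv}^{(t)}+c_{j,\bv}^{(t)}\,\sigma'(z_{u,\bv}^{(t)})\,\|\tv_u\|^2,
\end{equation}
so that
\begin{equation}\label{eq:dec}
\tw_u^{(t)}=\tw_u^{(0)}+\sum_{\bv:\,\tv_u\ne\mathbf 0}\rho_{u,\bv}^{(t)}\frac{\tv_u}{\|\tv_u\|^2}.
\end{equation}
\end{definition}
In the notation of \citet{yang}, $\rho_{u,\bmu_k}$ is $\gamma_{j,r,k}$, while $\rho_{u,\bxi_i}$ is $\zeta_{j,r,i}$ if $j=y_i$ and $\omega_{j,r,i}$ otherwise. We follow one nondecreasing sequence for each patch:
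\[
A_\bv^{(t)}=\max_{u\text{ of class }y_\bv}\big(z_{u,\bv}^{(0)}+\rho_{u,\bv}^{(t)}\big).
\]

Finally, set $\delta=d^{-1/4}$, $\beta_\bv=4\sigma_0\nu_\bv\sqrt{\log d}$ and $T^\star=\lceil d^{\log d}\rceil$. The horizon $T^\star$ exceeds every polynomial in $d$. Condition~\ref{cond} gives $1/s=\widetilde O(d^{1/20})$ and $m^{1/3}\beta_\bv=O(\sqrt{\log d}/n)=o(1)$, and hence
\begin{equation}\label{eq:par}
\frac{2(n+K)\log d}{s^2\sqrt d}\le\delta\le\frac{\sigma_0\nu_\bv}4,\qquad
m(3\beta_\bv)^3\le\frac12,\qquad \eta\nu_\bv^2=O(1).
\end{equation}

\section{Proof of Theorem~\ref{thm:mild}}\label{app:mild}
We prove the following fuller statement.

\begin{theorem}[Full Statement of Theorem~\ref{thm:mild}]\label{thm:mildfull}
Theorem~\ref{thm:mild} holds. On the same event and at the same time $T$:
\begin{enumerate}
\item Each signal is learned: $\max_r\rho_{(j,r),\bmu_j}^{(T)}\ge m^{-1/3}$ for all $j$.
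\item Signals of other classes are not: $|\rho_{(j,r),\bmu_k}^{(T)}|\le8\sigma_0\mu\sqrt{\log d}$ for all $r$ and $j\ne k$.
\item Noise is not memorized: $|\rho_{u,\bxi_i}^{(T)}|\le12\sigma_0\sigma_n\sqrt{pd\log d}$ for all $u$ and $i$.
\end{enumerate}
\end{theorem}

\subsection{Initialization}
\begin{lemma}\label{lem:init}
With probability $1-O(d^{-1})$, the following hold for all neurons $u$ and patches $\bv\neq\bv'$.
\begin{enumerate}
\item[(a)] Each class has between $n/(2K)$ and $2n/K$ samples.
\item[(b)] $\|\tw_u^{(0)}\|^2\le2\sigma_0^2pd$. Also $\nu_\bv^2/2\le\|\tv_u\|^2\le2\nu_\bv^2$, unless $\bv$ is a signal and $\tv_u=\mathbf 0$.
\item[(c)] $|\ip{\tv_u,\bv'}|\le d^{-1/2}$ and $|z_{u,\bv}^{(0)}|\le\beta_\bv-\delta$.
\item[(d)] $A_\bv^{(0)}\ge\sigma_0\nu_\bv/2$ for every noise patch. If $pm\ge10\log d$, this also holds for every signal.
\end{enumerate}
\end{lemma}
\begin{proof}
By Hoeffding's inequality, (a) fails with probability at most $2Ke^{-n/(2K^2)}\le1/d$. The other parts consist of fewer than $d$ events, so it suffices that each fails with probability $O(d^{-2})$.

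For (b), Chernoff's bound shows that $\mathbf m_u$ has $(1\pm0.1)pd$ ones, and a chi-square variable with that many degrees of freedom is within a factor $1\pm0.1$ of its mean. The failure probability is $e^{-\Omega(pd)}$. For signals, (b) is immediate.

For (c), a centered Gaussian exceeds $2\sqrt{\log d}$ standard deviations in absolute value with probability at most $2d^{-2}$. The product $\ip{\tv_u,\bv'}$ is symmetric in the two patches and vanishes for two signals, so let $\bv'$ be noise. Given a vector $\tv_u$ as in (b), the variables $\ip{\tv_u,\bv'}$ and $z_{u,\bv}^{(0)}$ are centered Gaussians with standard deviations at most $\sqrt2\sigma_n\nu_\bv$ and $\sqrt2\sigma_0\nu_\bv$. This gives the bounds $O(\sigma_n\sqrt{\log d})\le d^{-1/2}$ and $3\sigma_0\nu_\bv\sqrt{\log d}\le\beta_\bv-\delta$.

For (d), a neuron with $\|\tv_u\|^2\ge\nu_\bv^2/2$ has $z_{u,\bv}^{(0)}\ge\sigma_0\nu_\bv/2$ with probability at least $\mathbb P(\mathcal N(0,1)\ge1/\sqrt2)>1/5$ over its initial weights. For a noise patch, condition on the data and the mask; then all $m$ neurons of its class fail with probability at most $e^{-m/5}\le d^{-2}$. For a signal, the neurons succeed independently with probability at least $p/5$ each, so all fail with probability at most $e^{-pm/5}\le d^{-2}$.
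\end{proof}
From now on we work on this event. The analysis of training is deterministic.

\subsection{Supporting Properties for Entire Training Process}
\begin{lemma}[Decoupling]\label{lem:dec}
For all $t\le T^\star$, neurons $u=(j,r)$ and patches $\bv$:
\begin{enumerate}
\item[(i)] $0\le\rho_{u,\bv}^{(t)}\le\log d$ if $j=y_\bv$, and $-2\beta_\bv\le\rho_{u,\bv}^{(t)}\le0$ otherwise.
\item[(ii)] $|z_{u,\bv}^{(t)}-z_{u,\bv}^{(0)}-\rho_{u,\bv}^{(t)}|\le\delta$. In particular, $|z_{u,\bv}^{(t)}-\rho_{u,\bv}^{(t)}|\le\beta_\bv$.
\item[(iii)] $z_{u,\bv}^{(t)}\le\beta_\bv$ if $j\ne y_\bv$. In particular, $F_j^{(t)}(\bx_i)\le1$ if $j\ne y_i$.
\item[(iv)] $g_\bv^{(t)}\le2e\eta\exp(-\sigma(z_{u,\bv}^{(t)}))$ if $j=y_\bv$.
\end{enumerate}
\end{lemma}
\begin{proof}
At any fixed time, (i) implies the other parts. Indeed, take the inner product of \eqref{eq:dec} with $\bv$. Each other patch contributes at most $(\log d)\,d^{-1/2}\cdot2/s^2$ in absolute value, so \eqref{eq:par} gives (ii). Part (iii) follows from $\rho_{u,\bv}\le0$ and $m\beta_\bv^3\le1/2$. By (iii), for $i\in I_\bv$ and $j=y_\bv$,
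\[
1-\logit_{y_i}(\bx_i)\le eK\exp(-F_{y_i}(\bx_i))\le eK\exp(-\sigma(z_{u,\bv})).
\]
Since $|I_\bv|\le2n/K$, this gives (iv).

We prove (i) by induction on $t$. The signs are clear from \eqref{eq:rho}, and we may use (ii)--(iv) at all earlier times.

Let $j\ne y_\bv$. By (iii), each step in \eqref{eq:rho} has size at most $6\eta\nu_\bv^2\beta_\bv^2\le\beta_\bv$. Once $\rho_{u,\bv}\le-\beta_\bv$, we have $z_{u,\bv}\le0$ by (ii), and the steps vanish. Thus $\rho_{u,\bv}^{(t)}\ge-2\beta_\bv$.

Let $j=y_\bv$. By (iv), each step has size $O(z_+^2e^{-z_+^3})=O(1)$, where $z=z_{u,\bv}$. Once $\rho_{u,\bv}\ge\frac12\log d$, we have $z\ge\frac13\log d$ by (ii), and the steps are at most $e^{-\Omega(\log^3d)}\le1/T^\star$. Thus $\rho_{u,\bv}^{(t)}\le\frac12\log d+O(1)\le\log d$.
\end{proof}

\subsection{Feature Growing}
\begin{lemma}[Formal Restatement of Lemma~\ref{lem:informal}]\label{lem:rec}
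If $A_\bv^{(0)}\ge\sigma_0\nu_\bv/2$, then for all $t<T^\star$,
\begin{equation}\label{eq:rec}
\frac1{A_\bv^{(t)}}-\frac1{A_\bv^{(t+1)}}=\Theta\big(\nu_\bv^2\,g_\bv^{(t)}\big).
\end{equation}
Consequently, for all $t_0<T^\star$,
\begin{equation}\label{eq:sum}
\sum_{t_0\le t<T^\star}g_\bv^{(t)}=O\bigg(\frac1{\nu_\bv^2A_\bv^{(t_0)}}\bigg).
\end{equation}
\end{lemma}
\begin{proof}
Write $A,A',g,\nu$ for $A_\bv^{(t)},A_\bv^{(t+1)},g_\bv^{(t)},\nu_\bv$. By monotonicity and \eqref{eq:par}, $A\ge2\delta$. By Lemma~\ref{lem:dec}(ii), every neuron of class $y_\bv$ has $z_{u,\bv}^{(t)}\le3A/2$. A neuron that attains $A$ has $z_{u,\bv}^{(t)}\ge A/2$, and in particular $\tv_u\ne\mathbf 0$. So \eqref{eq:rho} and Lemma~\ref{lem:init}(b) give
\[
\tfrac38\,\nu^2gA^2\le A'-A\le\tfrac{27}2\,\nu^2gA^2 .
\]
Lemma~\ref{lem:dec}(iv), applied to the maximizing neuron, gives $\nu^2gA=O(Ae^{-A^3/8})=O(1)$. Hence $A'=\Theta(A)$, and dividing the display by $AA'$ proves \eqref{eq:rec}. Summing over $t$ proves \eqref{eq:sum}.
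\end{proof}

Call a patch \emph{quiet} if $A_\bv^{(t)}\le2\beta_\bv$ for all $t\le T^\star$. By Lemma~\ref{lem:dec}(ii) and \eqref{eq:par}, a quiet patch contributes at most $m(3\beta_\bv)^3\le1/2$ to the output of its class.

\begin{corollary}\label{cor:quiet}
If $pm\ge10\log d$, then every noise patch is quiet.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:init}(d), Lemma~\ref{lem:rec} applies to all patches. Since $g_{\bxi_i}^{(t)}\le g_{\bmu_{y_i}}^{(t)}$, the bound \eqref{eq:sum} for $\bmu_{y_i}$ gives $\sum_{t<T^\star}g_{\bxi_i}^{(t)}=O(\sigma_0^{-1}\mu^{-3})$. Now sum \eqref{eq:rec} for $\bxi_i$, and use $A_{\bxi_i}^{(0)}\le\beta_{\bxi_i}$ and $s/\mu=O(1/\log d)$:
\[
\frac1{A_{\bxi_i}^{(t)}}\ge\frac1{\beta_{\bxi_i}}-O\Big(\frac{s^2}{\sigma_0\mu^3}\Big)
=\frac{1-O\big((s/\mu)^3\sqrt{\log d}\big)}{\beta_{\bxi_i}}\ge\frac1{2\beta_{\bxi_i}}.\qedhere
\]
\end{proof}

\subsection{Convergence}
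\begin{lemma}\label{lem:conv}
Let $\mathcal P$ be either the set of signals or the set of noise patches. Let $N=|\mathcal P|$, and let $\nu$ be the common scale of its patches. Suppose that $A_\bv^{(0)}\ge\sigma_0\nu/2$ for all $\bv\in\mathcal P$, and that all other patches are quiet. Then there is a time
\[
T=O\Big(\frac N{\eta\sigma_0\nu^3}+\frac{Nm^{1/3}\log K}{\eta\nu^2\eps}\Big),\qquad T<T^\star,
\]
at which $L_S(\tW^{(T)})\le\eps$ and $\max_r\rho_{(y_\bv,r),\bv}^{(T)}\ge m^{-1/3}$ for all $\bv\in\mathcal P$.
\end{lemma}
\begin{proof}
Each sample consists of one patch from $\mathcal P$ and one quiet patch. Let $T_1$ be the first time at which $A_\bv>2m^{-1/3}$ for all $\bv\in\mathcal P$, or $T^\star$ if that comes earlier. By monotonicity, some $\bv\in\mathcal P$ has $A_\bv^{(t)}\le2m^{-1/3}$ for all $t<T_1$. At these times every $i\in I_\bv$ has $F_{y_i}(\bx_i)\le m(3m^{-1/3})^3+\frac12=O(1)$. The other outputs are nonnegative, so $1-\logit_{y_i}(\bx_i)=\Omega(1)$. As $|I_\bv|\ge n/(2N)$, we get $g_\bv^{(t)}=\Omega(\eta/N)$. Therefore \eqref{eq:sum} with $t_0=0$ gives
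\[
T_1=O\big(N\eta^{-1}\sigma_0^{-1}\nu^{-3}\big).
\]
In particular $T_1<T^\star$. From time $T_1$ on, $\max_r\rho_{(y_\bv,r),\bv}\ge A_\bv-\beta_\bv\ge m^{-1/3}$ for all $\bv\in\mathcal P$.

By Lemma~\ref{lem:dec}(iii), each sample loss $\ell_i$ is at most $1+\log K$. Hence
\[
1-\logit_{y_i}(\bx_i)=1-e^{-\ell_i}\ge\frac{\ell_i}{1+\ell_i}\ge\frac{\ell_i}{2+\log K}.
\]
Sum over samples and times, and apply \eqref{eq:sum} with $t_0=T_1$:
\[
R:=\sum_{T_1\le t<T^\star}L_S(\tW^{(t)})\le\frac{2+\log K}\eta\sum_{\bv\in\mathcal P}\ \sum_{T_1\le t<T^\star}g_\bv^{(t)}
=O\Big(\frac{Nm^{1/3}\log K}{\eta\nu^2}\Big).
\]
Since $T_1+R/\eps\le\poly(d)<T^\star$, some integer $T\in[T_1,T_1+R/\eps]$ has $L_S(\tW^{(T)})\le\eps$.
\end{proof}

\subsection{Generalization Analysis}
\begin{lemma}[Fresh Noise]\label{lem:fresh}
Fix $t\le T^\star$. For a fresh $\bxi\sim\mathcal N(\mathbf 0,\sigma_n^2\mathbf I_d)$, let $Z=\max_j\sum_r\sigma(\ip{\tw_{j,r}^{(t)},\bxi})$. Then $\E Z=o(1)$ and $\E(Z-1)_+\le\exp(-n^2/p)$.
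\end{lemma}
\begin{proof}
The variable $X_u=\ip{\tw_u^{(t)},\bxi}$ is a centered Gaussian. By \eqref{eq:dec}, Lemma~\ref{lem:init}(b), Lemma~\ref{lem:dec}(i) and \eqref{eq:par}, its standard deviation is
\[
\sigma_n\|\tw_u^{(t)}\|\le\sqrt2\,\sigma_0s+\frac{\sqrt2\,\sigma_n(n+K)\log d}s\le\sqrt2\,\sigma_0s+\delta\le\tau:=2\sigma_0s .
\]
Condition~\ref{cond} gives $m^{1/3}\tau=O(\sqrt p/(n\log d))$. Thus $\E Z=O(Km\tau^3)=o(1)$. By Cauchy--Schwarz and the Gaussian tail bound,
\[
\E(Z-1)_+\le\sum_u\E\big[X_u^3\,\mathbb I(X_u>m^{-1/3})\big]\le Km\sqrt{15}\,\tau^3\exp\Big(-\frac1{4m^{2/3}\tau^2}\Big).
\]
The prefactor is $o(1)$, and the exponent is $-\Omega(n^2\log^2d/p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mildfull}]
By Lemma~\ref{lem:init}(d) and Corollary~\ref{cor:quiet}, Lemma~\ref{lem:conv} applies to the signals, with $N=K$ and $\nu=\mu$. This gives the time $T$, the training loss bound and item 1. Item 2 is in Lemma~\ref{lem:dec}(i), and so is item 3 for neurons outside class $y_i$. For neurons of class $y_i$, we have $0\le\rho_{u,\bxi_i}\le A_{\bxi_i}+\beta_{\bxi_i}\le3\beta_{\bxi_i}$.

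It remains to bound $L_{\mathcal D}$ at time $T$. Put
\[
G_k=\sum_r\sigma(\ip{\tw_{k,r}^{(T)},\bmu_k}),\qquad\phi(x)=\log\big(1+(K-1)e^x\big).
\]
The function $\phi$ is increasing and $1$-Lipschitz, and Bernoulli's inequality gives $\phi(x+3)\le e^3\phi(x)$. A training sample has $F_{y_i}(\bx_i)\le G_{y_i}+1$, because $\bxi_i$ is quiet, and its other outputs are nonnegative. So Lemma~\ref{lem:init}(a) gives
\[
\frac1{2K}\sum_k\phi(-G_k-1)\le L_S(\tW^{(T)})\le\eps .
\]
A fresh sample has $F_y(\bx)\ge G_y$, and $F_j(\bx)\le1+Z$ for $j\ne y$ by Lemma~\ref{lem:dec}(iii). Therefore
\[
\ell(\bx,y)\le\phi(1+Z-G_y)\le\phi(2-G_y)+(Z-1)_+\le e^3\phi(-G_y-1)+(Z-1)_+ .
\]
Taking expectations and using Lemma~\ref{lem:fresh}, we obtain $L_{\mathcal D}(\tW^{(T)})\le2e^3\eps+\exp(-n^2/p)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:over}}\label{app:over}
As before, we include the claims about the weights from the formal version, Theorem E.1 of \citet{yang}.

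\begin{theorem}[Full Statement of Theorem~\ref{thm:over}]
Theorem~\ref{thm:over} holds. On the same event and with the same $T$:
\begin{enumerate}
\item No signal is learned: $\rho_{(j,r),\bmu_j}^{(t)}=0$ for all $j$, $r$ and $t$.
\item Each noise patch is memorized: $\max_r\rho_{(y_i,r),\bxi_i}^{(T)}\ge m^{-1/3}$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
With probability at least $1-Kmp$, we have $\bmu_j\odot\mathbf m_{j,r}=\mathbf 0$ for all $j$ and $r$. Intersect this event with that of Lemma~\ref{lem:init}. Item 1 follows from \eqref{eq:rho}. Moreover $A_{\bmu_j}^{(t)}=0$ for all $t$, so every signal is quiet. By Lemma~\ref{lem:init}(d), Lemma~\ref{lem:conv} applies to the noise patches, with $N=n$ and $\nu=s$. This gives the time $T$, the training loss bound and item 2.

On a fresh sample, the signal contributes nothing to $F_y(\bx)$, so $F_y(\bx)\le Z$. All outputs are nonnegative, and hence
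\[
\ell(\bx,y)=\log\sum_je^{F_j(\bx)}-F_y(\bx)\ge\log K-Z .
\]
By Lemma~\ref{lem:fresh}, $L_{\mathcal D}(\tW^{(T)})\ge\log K-o(1)$.
\end{proof}

\end{document}
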